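# Neural Metriplectic Systems with Linear Scaling and No Nondegeneracy Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Gruber, Lee, Lim, Park and Trask parameterized metriplectic systems in dimension $n$ by quadratically many learnable functions, assuming that neither the energy nor the entropy has a critical point. Here that assumption is removed and the scaling is made linear. Every metriplectic system with continuous operators and $C^n$ potentials has its energy, entropy and vector field approximated, uniformly on compact sets, by an exactly energy conserving and entropy stable model with $n+5$ learnable functions. The reversible and irreversible parts are recovered separately with $2n+4$ functions, and the operators with $n^2+4$. The models can be taken smooth when the operators are locally Lipschitz and the potentials are analytic or Morse–Bott. Lower bounds and long-time error estimates are also proved, and a polynomial system is exhibited which the earlier general-purpose architectures cannot approximate.

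## 1 Introduction

The metriplectic, or GENERIC, formalism [Morrison, 1986; Grmela and Öttinger, 1997] builds the two laws of thermodynamics into an evolution equation. Let $U\subset\mathbb R^n$ be open, with $n\ge2$. *Metriplectic data* on $U$ consist of potentials $E,S\in C^1(U)$ and continuous matrix fields $L,M$ such that

$$L^\top=-L,\qquad M^\top=M\succeq0,\qquad L\nabla S=M\nabla E=0. \tag{1}$$

They generate the dynamics

$$\dot x=f=X+Y,\qquad X=L\nabla E,\qquad Y=M\nabla S,$$

along which $\dot E=0$ and $\dot S=\nabla S\cdot M\nabla S\ge0$. As in Gruber et al. [2025], the Jacobi identity is neither assumed nor enforced.

A learned model inherits both laws if it satisfies (1) for all values of its parameters. The neural metriplectic systems (NMS) of Gruber et al. [2025, Theorem 3.4] achieve this by writing

$$L=P_S^\perp AP_S^\perp,\qquad M=P_E^\perp BDB^\top P_E^\perp, \tag{2}$$

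where $P_h^\perp$ is the orthogonal projector onto $(\nabla h)^\perp$. This representation and the accompanying approximation results require *nondegenerate* data, meaning that $\nabla E$ and $\nabla S$ never vanish.

The restriction is substantial. Trajectories are usually confined by assuming that $E$ or $-S$ has bounded sublevel sets, and on $\mathbb R^n$ that assumption forces a critical point. Moreover, critical points cannot always be perturbed away or cut out. Section 5 gives a polynomial system for which every nearby metriplectic model has infinitely many critical points of the energy with nonzero friction matrix.

The remedy proposed here is to parameterize each potential together with its projector. The potential is made constant near its critical set, where the operator then needs no constraint. The main work is to join this flat region to the rest of phase space while keeping (1) exact and all errors uniformly small.

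**Contributions.** **(1)** Theorem 3.5 characterizes metriplectic data as the limits of an explicit class of models satisfying (1). Nondegeneracy is replaced by a condition that holds for all nondegenerate data and for all $C^n$ potentials. **(2)** The dynamics require only $n+5$ learnable functions. **(3)** Proposition 3.7 shows that the leading terms of the counts are optimal among pointwise formulas such as (2). It also shows that a smooth formula of this kind which is exact at critical points needs order $n^4$ functions. **(4)** Theorem 3.8 bounds the state error without nondegeneracy, uniformly in time for systems relaxing to stable equilibria.

## 2 Previous and Related Work

**Soft constrained methods.** Hernández et al. [2021] penalize violations of the degeneracy conditions during training. Critical points cause no difficulty for this approach, but the thermodynamic laws hold only approximately.

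**Hard constrained methods.** GNODE [Lee et al., 2021] and the fully learnable GFINN [Zhang et al., 2022] enforce (1) by contracting tensors with $\nabla E$ and $\nabla S$. Both scale cubically, and in both $M$ vanishes wherever $\nabla E$ does. NMS [Gruber et al., 2025] is the closest predecessor of this work, and its conjugation pattern (2) is retained below. Linear scaling was obtained for a restricted class of brackets on graphs by Gruber et al. [2023]. Sulskis and Ravi [2026] use rank-one projections in function space, with Fourier multipliers as coefficients.

**Model reduction.** Benvenuti and Pagliantini [2026] enforce the degeneracy conditions by oblique projections. These are defined where a chosen directional derivative of each potential is nonzero, so critical points are again excluded.

**Low-rank representations and critical sets.** Several ingredients used here are known. Rank-two skew-gradient forms away from critical points appear in McLachlan et al. [1999], and Gu and Wang [2026] study regularized and invariant-preserving versions for numerical schemes. Building a dissipative structure from a vector field and its Lyapunov function is the idea of Bárta et al. [2012]; see Brooks and Maas [2022] for regularity at critical points. The matrix $|\nabla E|^2I-\nabla E\nabla E^\top$ goes back to Morrison [1986]. Flattening a function near its critical values is a classical use of Sard's theorem. Lemma A.1 is a variant of the Łojasiewicz–Kurdyka inequality [Kurdyka, 1998], proved by curve selection in the manner of Milnor [1968].

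## 3 Formulation and Analysis

Throughout, $|\cdot|$ is the Euclidean or spectral norm, $\|\cdot\|_K$ is its supremum over $K$, and $\|h\|_{1,K}=\|h\|_K+\|\nabla h\|_K$. A *network* has one hidden layer and $\tanh$ activation. The results of this section are proved in Appendix A.

### 3.1 Exterior algebra

Identify $\xi\wedge\zeta$ with the matrix $\xi\zeta^\top-\zeta\xi^\top$, and let $\mathcal G=|\xi|^2|\zeta|^2-(\xi\cdot\zeta)^2$. For $\mu>0$ define

$$R_\mu(\xi)=\frac{|\xi|^2I-\xi\xi^\top}{|\xi|^2+\mu},\qquad R_\mu(\xi,\zeta)=\frac{\mathcal G I+(\xi\wedge\zeta)^2}{\mathcal G+\mu}.$$

The square $(\xi\wedge\zeta)^2$ is $-\mathcal G$ times the orthogonal projector onto $\mathrm{Span}(\xi,\zeta)$. Hence both matrices are smooth and symmetric, lie between $0$ and $I$, and annihilate their arguments. As $\mu\to0$, they converge to the projector onto the orthogonal complement of their arguments, uniformly on compact sets of linearly independent arguments.

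### 3.2 Learnable metriplectic operators

**Definition 3.1.** A *gate* consists of a number $\mu>0$, a function $F(u,v)\in C^1(\mathbb R^2)$, and continuous functions $\kappa,\alpha_0,\alpha_1,\alpha_2$ on $\mathbb R^2$ such that $\alpha_i\ge0$, $\sum_i\alpha_i=1$, and

$$\alpha_0F_u=\alpha_0F_v=0,\qquad \alpha_1(F_v-\kappa F_u)=0. \tag{3}$$

Given $C^1$ functions $u(x),v(x)$, the associated *block* is

$$\tilde h=F(u,v),\qquad Q=\alpha_0I+\alpha_1R_\mu(\nabla u+\kappa\nabla v)+\alpha_2R_\mu(\nabla u,\nabla v),$$

with $\kappa$ and the $\alpha_i$ evaluated at $(u(x),v(x))$.

**Lemma 3.2.** *Every block satisfies $Q^\top=Q$, $0\preceq Q\preceq I$ and $Q\nabla\tilde h=0$. Consequently, for any two blocks $(\tilde E,Q_E)$, $(\tilde S,Q_S)$ and any continuous fields $A=-A^\top$ and $B$, the potentials $\tilde E,\tilde S$ and the operators*

$$\tilde L=Q_SAQ_S,\qquad \tilde M=Q_EBB^\top Q_E \tag{4}$$

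*are metriplectic data.*

Three models of the form (4) will be used. In each, the two blocks take four scalar networks as input, and their gates come from the explicit families of Section 3.3. The remaining networks are listed below, with $a,b$ vector-valued and $\lambda$ scalar.

| Model | $A$ | $B$ | Learnable scalar functions |
|---|---|---|---|
| full | skew-symmetric | symmetric | $n^2+4$ |
| split | $a\wedge\nabla\tilde E$ | $b$ | $2n+4$ |
| lean | $\lambda\,b\wedge\nabla\tilde E$ | $b$ | $n+5$ |

With the same counting convention, NMS uses $\frac12((n+r)^2-(n-r))+2$ functions for friction of rank $r$.

**Definition 3.3.** The data $L,M,E,S$ satisfy the *Sard condition* if the sets

$$E(\{\nabla E=0,\ M\ne0\})\qquad\text{and}\qquad S(\{\nabla S=0,\ L\ne0\})$$

have Lebesgue measure zero in $\mathbb R$.

For nondegenerate data these sets are empty. For $E,S\in C^n(U)$ they are null, whatever the critical sets may be, since the critical values of a $C^n$ function of $n$ variables form a null set [Sard, 1942].

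**Definition 3.4.** A function $h\in C^2(U)$ is *tame* if every point has a $C^2$ chart in which $h$ is definable in an o-minimal expansion of the real field.

Real-analytic functions and $C^2$ semialgebraic functions are tame [van den Dries and Miller, 1996]. So are smooth Morse–Bott functions, by their local normal form.

**Theorem 3.5.** *Let $L,M$ be continuous, let $E,S\in C^1(U)$, and assume the Sard condition. The data are metriplectic if and only if, for every compact $K\subset U$ and $\varepsilon>0$,*

*(i) some full model satisfies*

$$\|\tilde E-E\|_{1,K}+\|\tilde S-S\|_{1,K}<\varepsilon \tag{5}$$

*and $\|\tilde L-L\|_K+\|\tilde M-M\|_K<\varepsilon$.*

*In that case, for every such $K$ and $\varepsilon$,*

*(ii) some split model satisfies (5) and $\|\tilde X-X\|_K+\|\tilde Y-Y\|_K<\varepsilon$;*

*(iii) some lean model satisfies (5) and $\|\tilde f-f\|_K<\varepsilon$.*

*All three models can be taken $C^\infty$ on $\mathbb R^n$ in either of the following cases:*

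*(a) $L$ vanishes where $\nabla S=0$, and $M$ vanishes where $\nabla E=0$;*

*(b) $L,M$ are locally Lipschitz and $E,S$ are tame.*

Nondegenerate data fall under (a), so part (i) contains the universal approximation result of Gruber et al. [2025, Proposition 3.7]. Parts (ii) and (iii) improve the scaling for those data as well.

### 3.3 Specific parameterizations

Fix $\sigma\in C^\infty(\mathbb R)$ which equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, increases strictly in between, and has $\sigma'\le2$. Each family below has finitely many scalar parameters, including $\mu$, and $\alpha_1=1-\alpha_0-\alpha_2$.

**Smooth gates.** Choose $\ell>0$ and a finite set $\mathcal C\subset\mathbb R$ whose points are more than $8\ell$ apart. Put

$$\chi_k(u)=\sum_{c\in\mathcal C}\sigma\Big(k+1-\frac{|u-c|}{\ell}\Big),\qquad \psi(u)=\sum_{c\in\mathcal C}(u-c)\,\sigma\Big(3-\frac{|u-c|}{\ell}\Big),$$

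and define

$$F=u-\sigma(v)\psi(u),\qquad\kappa=0,$$

$$\alpha_2=\chi_3(u)\sigma(v+1)\sigma(2-v),\qquad \alpha_0=(1-\alpha_2)\chi_1(u)\sigma(v-1).$$

The choice $\mathcal C=\emptyset$ gives the *trivial gate*, with $\tilde h=u$ and $Q=R_\mu(\nabla u)$. Where $\nabla u\neq0$, this is a positive multiple of $P_u^\perp$. Thus (4) contains the exact representation (2) after rescaling the coefficients.

**Pinched gates.** These handle infinitely many critical values. Choose disjoint intervals $I_j=[d_j,d_j+\delta_j]$, $1\le j\le k$, in increasing order and with $\delta_j>0$. Set

$$\Delta_j=\sum_{i\le j}\delta_i,\qquad\Delta=\Delta_k,\qquad c_j=d_j-\Delta_{j-1}.$$

The $c_j$ increase strictly. Choose $0<\ell\le\Delta$ with $2\ell<c_{j+1}-c_j$ for $j<k$. Write $\beta=1-\sigma(v)$, $\tau=\sigma(v-1)$ and $\omega(t)=t(1-t^2)_+^2$, and let

$$g(u,v)=\sum_j\min\{(u-c_j-\tau\Delta_{j-1})_+,\ \tau\delta_j\},\qquad \phi(z,v)=z-(1-\beta^2)\,\ell\sum_j\omega\Big(\frac{z-c_j}{\ell}\Big).$$

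The gate is

$$F=\phi(u-g,v),\qquad \kappa=\begin{cases}(\phi_v/\phi_z)(u,v),&v<1,\\ 0,&v=1,\\ -\tau'g/\tau,&v>1,\end{cases}$$

$$\alpha_2=0,\qquad\alpha_0=\sigma(v-2)\sum_j\sigma\Big(\frac{u-d_j}{\ell}\Big)\sigma\Big(\frac{d_j+\delta_j-u}{\ell}\Big).$$

As $v$ rises from $0$ to $1$, the graph of $F(\cdot,v)$ acquires horizontal tangents. As $v$ rises from $1$ to $2$, these widen into plateaus over the $I_j$.

**Lemma 3.6.** *Both constructions are gates, and smooth gates are $C^\infty$. A pinched gate satisfies*

$$F_v=\kappa F_u,\qquad 0\le F_u\le2,\qquad |F-u|\le2\Delta,\qquad|\kappa|\le4\Delta$$

*everywhere. In addition, $F=u$ for $v\le0$, and $\kappa=0$ for $v\notin(0,2)$.*

The essential point is that $\kappa$ stays small even where $F_u$ tends to zero. Flattening therefore changes the length of the gradient while barely changing its direction.

### 3.4 Approximation and error

The next result concerns *pointwise* formulas, which, like (2), use only the gradients of the potentials and the values of $m$ coefficient functions $w$.

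**Proposition 3.7.**

*(1) Let $\Theta$ be semialgebraic. Suppose that models with $(\tilde L,\tilde M)=\Theta(\nabla\tilde E,\nabla\tilde S,w)$ approximate all nondegenerate data in the sense of (i), (ii) or (iii) of Theorem 3.5. Then, respectively,*

$$m\ge(n-1)^2,\qquad m\ge2n-3,\qquad m\ge n-1.$$

*(2) Let $\Theta:\mathbb R^n\times\mathbb R^m\to\mathrm{Sym}_n(\mathbb R)$ be smooth, with $\Theta(e,w)\succeq0$ and $\Theta(e,w)e=0$. Let $E=|x|^2/2$. Suppose that every polynomial field $M=M^\top\succeq0$ with $M\nabla E=0$ equals $\Theta(\nabla E,w)$ near $0$ for some continuous $w$. Then $m\ge n^2(n^2-1)/12$.*

Trivial gates suffice for nondegenerate data, and a change of $\mu$ can then be absorbed into the coefficients. In this setting the three models are pointwise, with $m=n^2$, $2n$ and $n+1$. The lean model is thus within two functions of optimal. Part (1) also clarifies the optimality statement in Gruber et al. [2025, Remark 3.3]: quadratic scaling is necessary for the operators, but not for the dynamics. Part (2) explains why Theorem 3.5 is stated in terms of limits.

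For trajectories, let $U=\mathbb R^n$ and suppose that one of $E,-S$, denoted $H$, has bounded sublevel sets. For a compact set $\Omega$ of initial states, put $K=\{H\le\max_\Omega H+1\}$.

**Theorem 3.8.** *Let $f$ be locally Lipschitz, with Lipschitz constant $\Lambda>0$ on $K$. Consider metriplectic data on $\mathbb R^n$ with*

$$\|\tilde E-E\|_K,\ \|\tilde S-S\|_K,\ \|\tilde f-f\|_K\le\varepsilon<1/2.$$

*Every maximal forward solution $\tilde x$ of the approximate system with $\tilde x(0)=x(0)\in\Omega$ is global, remains in $K$, and satisfies*

$$|E(\tilde x(t))-E(x(0))|\le2\varepsilon,\qquad|\tilde x(t)-x(t)|\le\frac{\varepsilon}{\Lambda}\big(e^{\Lambda t}-1\big).$$

*Suppose also that each true trajectory from $\Omega$ converges to an equilibrium which is asymptotically stable within its energy level set. Then*

$$\sup_{t\ge0}|\tilde x(t)-x(t)|\le\mathcal E(\varepsilon),$$

*where $\mathcal E$ depends only on the true system and $\Omega$, and $\mathcal E(\varepsilon)\to0$ as $\varepsilon\to0$.*

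Under the Sard condition, Theorem 3.5 supplies lean models meeting the approximation hypothesis for every $\varepsilon$. The last assertion adapts the classical total stability argument to a family of energy levels. Exact conservation of $\tilde E$ is what prevents slow drift from one level to another.

## 4 Algorithm

The lean vector field is evaluated without forming a matrix.

1. Evaluate $b$, $\lambda$ and the four block networks, and differentiate the latter.
2. Evaluate the gates, and obtain $e=\nabla\tilde E$ and $s=\nabla\tilde S$ by the chain rule.
3. Compute $\bar e=Q_Se$, $b_S=Q_Sb$ and $b_E=Q_Eb$.
4. Return $\tilde f=\lambda\big((e\cdot\bar e)\,b_S-(b\cdot\bar e)\,\bar e\big)+(b_E\cdot s)\,b_E$.

Each $Q$ is a multiple of the identity plus a matrix of rank at most two. Apart from the networks and the scalar gate functions, an evaluation therefore costs $O(n)$ operations. By Lemma 3.2, conditions (1) hold at every step of training.

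## 5 Examples

### 5.1 Critical points that cannot be removed

On $\mathbb R^3$, take

$$E=\tfrac12(x_1^2+x_2^2),\qquad S=x_3,\qquad L=e_1\wedge e_2,\qquad M=e_3e_3^\top,$$

so that $f=(x_2,-x_1,1)$. Let $K=\{x_1^2+x_2^2\le1,\ |x_3|\le1\}$. Consider any metriplectic data near $K$ with

$$\|\tilde E-E\|_K<1/4,\qquad\|\tilde f-f\|_K<1. \tag{6}$$

On each horizontal disc of $K$, the energy $\tilde E$ is below $1/4$ at the center and above $1/4$ on the boundary. It therefore has an interior minimum on the disc, where $\nabla\tilde E=ce_3$ for some $c$. Conservation gives $c\tilde f_3=0$, while (6) gives $\tilde f_3>0$. Thus every disc contains a point at which

$$\nabla\tilde E=0,\qquad\tilde M\nabla\tilde S=\tilde f\ne0.$$

At such a point NMS is undefined. GNODE, the fully learnable GFINN, and (2) with $R_\mu$ in place of the projectors all give $\tilde M=0$ there. None of these architectures attains (6), regardless of network size. Theorem 3.5(b) gives smooth models of arbitrary accuracy.

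### 5.2 A plane of saddles

On $\mathbb R^4$, take $S=x_1x_2$, $E=x_4$, $M=0$ and $L=(x_1,-x_2,1,0)^\top\wedge e_4$. The operator $L$ is nonzero on the critical plane $x_1=x_2=0$. Flattening $S$ around the whole level $\{S=0\}$ would destroy the approximation of $\nabla S$, so the flat region must end at a small value of $\rho=|\nabla S|^2$.

At that edge the smooth gate also projects out $\nabla\rho$. On the regular part of $\{S=0\}$, the vectors $\nabla S$ and $\nabla\rho$ are orthogonal, with $|L\nabla\rho|=2\rho$ and $|\nabla\rho|=2\sqrt\rho$. The extra projection therefore changes $L$ by only $O(\sqrt\rho)$. Lemma A.1 shows that this error tends to zero for every tame potential.

## 6 Conclusion

Parameterizing potentials and projectors together removes the nondegeneracy assumption from hard constrained metriplectic learning, and $n+5$ learnable functions suffice for the dynamics.

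Some limitations remain. Outside cases (a) and (b) of Theorem 3.5, the approximate operators are only shown to be continuous. Solutions may then be nonunique, although all of them obey both laws and Theorem 3.8 applies to each. Potentials of low regularity that fail the Sard condition are not covered. The results count learnable functions and do not bound network widths. Training performance has not been tested, and the Jacobi identity is not imposed.

## Appendix A. Proof of Theoretical Results

For compact $K\subset U$, networks approximate every continuous function on $U$ in $\|\cdot\|_K$ and every $C^1$ function in $\|\cdot\|_{1,K}$ [Li, 1996]. The following facts about o-minimal structures, which include the semialgebraic sets, are also used [van den Dries and Miller, 1996].

- A definable set is a finite union of connected $C^1$ submanifolds.
- Every point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set. For small $t>0$ the curve is $C^1$ with monotone coordinates, so it has finite length.
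- Dimension does not increase under definable maps or under closure.

**Proof of Lemma 3.2.** The matrix $Q$ is a convex combination of symmetric matrices between $0$ and $I$. By (3), the gradient $\nabla\tilde h=F_u\nabla u+F_v\nabla v$ vanishes where $\alpha_0\ne0$ and equals $F_u(\nabla u+\kappa\nabla v)$ where $\alpha_1\ne0$. It always lies in $\mathrm{Span}(\nabla u,\nabla v)$. Each term of $Q$ therefore annihilates it, and (1) follows from (4). ∎

**Proof of Lemma 3.6.** Consider a smooth gate. The cutoff factors in $\chi_1,\chi_3,\psi$ are constant near their centers, so all functions are smooth. Within each sum the supports are disjoint, so the weights lie in $[0,1]$. If $\alpha_0\ne0$, then $v>1$ and $|u-c|<2\ell$ for some $c\in\mathcal C$, so $F=c$ nearby. If $F_v\ne0$, then $0<v<1$ and $|u-c|<3\ell$ for some $c$, so $\alpha_2=1$ and $\alpha_1=0$. This proves (3).

Now consider a pinched gate. The function $\phi$ is $C^1$. It equals $z$ unless $t=(z-c_j)/\ell\in[-1,1]$ for some $j$, in which case

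$$\phi_z=\beta^2+(1-\beta^2)(6t^2-5t^4),\qquad\phi_v=2\beta\beta'\ell\,\omega(t).$$

Since $t^2\le6t^2-5t^4\le9/5$, it follows that

$$\beta|t|\le\max(\beta^2,t^2)\le\phi_z\le2.$$

For $v<1$ this gives $\phi_z>0$ and, as $|\omega(t)|\le|t|$, the bound $|\kappa|\le2\ell\sigma'(v)$. For $v>1$, the inequality $0\le g\le\tau\Delta$ gives $|\kappa|\le\Delta\sigma'(v-1)$. Both bounds tend to zero as $v\to1$. Hence $\kappa$ is continuous, is bounded by $4\Delta$, and vanishes for $v\notin(0,2)$. Also $|F-u|\le\Delta+\ell\le2\Delta$, and $F=u$ for $v\le0$.

It remains to differentiate $F$. For $v<1$ one has $g=0$ and $F=\phi$, so $F_v=\kappa F_u$. For $v\ge1$ one has $\beta=0$ and $\phi_v=0$. Consider the disjoint intervals

$$J_j(v)=[c_j+\tau\Delta_{j-1},\ c_j+\tau\Delta_j]$$

and the closed set $Z=\{v\ge1,\ u\in\bigcup_jJ_j(v)\}$.

Near a point outside $Z$ with $v\ge1$, one has $g=\tau\Delta_j$ for a fixed $j\in\{0,\dots,k\}$. Thus $F$ is $C^1$ there, and at that point $F_u=\phi_z$ and $F_v=-\tau'\Delta_j\phi_z=\kappa F_u$.

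On $Z$, one has $u-g=c_j$ for some $j$, and $\nabla\phi(c_j,v)=0$. Since $g$ is Lipschitz, $F$ is differentiable on $Z$ with zero gradient. The bound $|\nabla F|\le C|(\nabla\phi)(u-g,v)|$ then holds everywhere and shows that $\nabla F$ is continuous at $Z$.

Finally, $\alpha_0\ne0$ implies $v>2$ and $u\in I_j=J_j(v)$ for some $j$, so $(u,v)\in Z$. This proves (3) and the stated properties. ∎

The next lemma controls the additional projection made by a smooth gate.

**Lemma A.1.** *Let $h$ be tame, let $K\subset U$ be compact, and put $\rho=|\nabla h|^2$. Where $\rho>0$, put $p=P_h^\perp\nabla\rho$.*

1. *The set $\mathcal C=h(K\cap\{\rho=0\})$ is finite.*
2. *For every $N>0$ there is $\eta_0>0$ such that $|p|>N\rho$ on $K\cap\{h\in\mathcal C,\ 0<\rho\le\eta_0\}$.*
3. *If $T$ is a locally Lipschitz matrix field with $T\nabla h=0$, then $|T\nabla\rho|\le C_T\rho$ on $K$ for some constant $C_T$.*

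**Proof.** (1) In a chart from Definition 3.4, the critical set is definable. It is a finite union of connected $C^1$ submanifolds, on each of which $h$ is constant. Finitely many charts cover $K$.

(2) Suppose not. Then there are $c\in\mathcal C$ and points $x_i\to x_*$ in $K$ with $h(x_i)=c$, $0<\rho(x_i)\to0$, and

$$|d\rho[\xi]|\le N\rho|\xi|\quad\text{at }x_i,\text{ for all }\xi\in\ker dh.$$

Pass to coordinates $y$ near $x_*$ in which $h$ is definable. Then $\rho=r(y,G(y))$, where

$$r(y,G)=\nabla_yh\cdot G\nabla_yh$$

and $G(y)$ is a $C^1$ symmetric matrix field with $G(y)\succeq\gamma I$ near $y_*$ for some $\gamma>0$. Regard $G$ as an independent variable. For $G\succeq\gamma I$, one has $|\partial_Gr[\dot G]|\le r|\dot G|/\gamma$. Hence, for some $N'$ and all large $i$, the points $(y_i,G(y_i))$ lie in the definable set

$$D=\big\{(y,G):\ h(y)=c,\ G\succeq\gamma I,\ r>0,\ |\partial_yr[\xi]|\le N'r|\xi|\ \text{ for all }\xi\in\ker dh(y)\big\}.$$

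Choose a $C^1$ curve $(y_t,G_t)$ in $D$, of finite length, which tends to $(y_*,G(y_*))$ as $t\downarrow0$. Since $h(y_t)=c$, its velocity satisfies $\dot y_t\in\ker dh$. Therefore

$$\Big|\frac{d}{dt}\log r(y_t,G_t)\Big|\le N'|\dot y_t|+|\dot G_t|/\gamma.$$

The right side is integrable, whereas $r(y_t,G_t)\to0$. This is a contradiction.

(3) The constraint gives

$$T(x)\big(\nabla h(x+t\xi)-\nabla h(x)\big)=\big(T(x)-T(x+t\xi)\big)\nabla h(x+t\xi).$$

Dividing by $t$ and letting $t\to0$ yields $|T\nabla^2h\,\xi|\le C|\xi||\nabla h|$ on $K$. Take $\xi=\nabla h$ and use $\nabla\rho=2\nabla^2h\,\nabla h$. ∎

The central step is the approximation of one potential together with its constraint.

**Lemma A.2.** *Let $h\in C^1(U)$, and let $T$ be a continuous, possibly rectangular, matrix field with $T\nabla h=0$. Assume one of the following:*

- *(H1) $T$ vanishes at every critical point of $h$;*
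- *(H2) $T$ is locally Lipschitz and $h$ is tame;*
- *(H3) the set $h(\{\nabla h=0,\ T\ne0\})$ is null.*

*For every compact $K\subset U$ and $\varepsilon>0$, there is a block whose inputs $u,v$ are networks and which satisfies*

$$\|\tilde h-h\|_{1,K}<\varepsilon,\qquad\|T(I-Q)\|_K<\varepsilon.$$

*The gate can be taken trivial under (H1), smooth under (H2), and pinched under (H3).*

**Proof.** For a fixed gate, $\tilde h$, $\nabla\tilde h$ and $Q$ are continuous functions of $(u,v,\nabla u,\nabla v)$. By density of networks, it suffices to obtain the strict inequalities with $u,v\in C^1(U)$. Take $u=h$ in all cases. Since $|I-Q|\le1$, the second inequality only needs checking on the compact set $K'=K\cap\{|T|\ge\varepsilon/2\}$.

*Case (H1).* The trivial gate gives $\tilde h=h$. The gradient does not vanish on $K'$, so $TQ\to TP_h^\perp=T$ uniformly there as $\mu\to0$.

*Case (H2).* Use the notation of Lemma A.1. If $\mathcal C$ is empty, the preceding argument applies. Otherwise fix $N>2C_T/\varepsilon$, then choose $\eta>0$ with $4\eta\le\eta_0$ and $7\sqrt{3\eta}<\varepsilon/2$. Put $v=3-\rho/\eta$ and take the smooth gate with centers $\mathcal C$.

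By Lemma A.1(2) and compactness, for all small $\ell$,

$$|p|>N\rho\quad\text{on}\quad W=K\cap\{\eta\le\rho\le4\eta,\ \mathrm{dist}(h,\mathcal C)\le4\ell\}.$$

We have $|\psi|\le3\ell$ and $|\psi'|\le7$, and $\sigma(v)$ vanishes where $\rho\ge3\eta$. Thus

$$\|\tilde h-h\|_{1,K}\le3\ell+7\sqrt{3\eta}+6\ell\|\nabla v\|_K<\varepsilon$$

for small $\ell$. Fix such an $\ell$.

The weight $\alpha_1$ vanishes on the open set $\{\rho<\eta,\ \mathrm{dist}(h,\mathcal C)<\ell\}$, which contains every critical point in $K$. The weight $\alpha_2$ vanishes on $K\setminus W$, and $\nabla h,\nabla v$ are linearly independent on the compact set $W$. Since $T\nabla h=0$, it follows that

$$T(I-Q)\longrightarrow\alpha_2\frac{(Tp)p^\top}{|p|^2}\qquad\text{uniformly on }K\text{ as }\mu\to0,$$

where the limit is understood to be zero outside $W$. As $Tp=T\nabla\rho$, its norm is at most $C_T/N<\varepsilon/2$. A small $\mu$ completes this case.

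*Case (H3).* Let $\eta=\varepsilon/8$. Fix a smooth $v$ which equals $4$ on $K\cap\{|\nabla h|\le\eta\}$ and $-1$ on $K\cap\{|\nabla h|\ge2\eta\}$.

The set $\mathcal C'=h(K'\cap\{\nabla h=0\})$ is compact and null. It is therefore covered by the interiors of finitely many disjoint closed intervals $I_j$ of arbitrarily small total length $\Delta>0$. Choose them so that

$$2\Delta<\varepsilon/2,\qquad\theta:=\frac{4\Delta\|\nabla v\|_K}{\eta}\le\frac12,\qquad2\theta\|T\|_K<\varepsilon/2.$$

Take the corresponding pinched gate, with $\ell$ so small that

$$\mathcal C'\subset O:=\bigcup_j(d_j+\ell,\ d_j+\delta_j-\ell).$$

Write $\nu=\nabla h+\kappa\nabla v$. On $K$, the coefficient $\kappa$ vanishes wherever $|\nabla h|\le\eta$. Lemma 3.6 therefore gives

$$|\nu-\nabla h|\le\theta|\nabla h|,\qquad\nabla\tilde h=F_u\nu\qquad\text{on }K. \tag{7}$$

Where $|\nabla h|\ge2\eta$, one has $\nabla\tilde h=\nabla h$. Elsewhere in $K$,

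$$|\nabla\tilde h-\nabla h|\le|F_u-1||\nabla h|+F_u|\nu-\nabla h|\le2\eta(1+2\theta)\le\varepsilon/2.$$

Together with $|\tilde h-h|\le2\Delta$, this proves the first inequality.

For the second, $Q=I$ on the relatively open subset $\{|\nabla h|<\eta,\ h\in O\}$ of $K'$, which contains all critical points in $K'$. On its compact complement, $|\nu|\ge|\nabla h|/2$ is bounded away from zero. There $T(I-Q)$ converges uniformly to $\alpha_1(T\nu)\nu^\top/|\nu|^2$ as $\mu\to0$. By (7), the norm of this limit is at most

$$\frac{|T(\nu-\nabla h)|}{|\nu|}\le2\theta\|T\|_K<\varepsilon/2.$$

A small $\mu$ finishes the proof. ∎

**Proof of Theorem 3.5.** If (i) holds for all $K$ and $\varepsilon$, then (1) follows from Lemma 3.2 by passing to the limit at each point.

Conversely, let the data be metriplectic. Apply Lemma A.2 to $(T,h)=(L,S)$. Apply it also to $h=E$, with

$$T=M\ \text{ for (i)},\qquad T=Y^\top\ \text{ for (ii)},\qquad T=f^\top\ \text{ for (iii)}.$$

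Each of these fields annihilates $\nabla E$ and vanishes wherever both $\nabla E$ and $M$ do. The Sard condition therefore gives (H3). Case (a) gives (H1) and case (b) gives (H2), so in those cases the gates, and hence the models, are smooth.

Take a sequence of such blocks with errors tending to zero. Write $o(1)$ for terms tending to zero uniformly on $K$ along this sequence. Then (5) eventually holds. It suffices to construct continuous coefficients, since these can be replaced by networks once the blocks are fixed.

*(i)* Transposing $LQ_S=L+o(1)$ and using $|Q_S|\le1$ gives $Q_SLQ_S=L+o(1)$. Likewise $Q_EMQ_E=M+o(1)$. Take $A=L$ and $B=M^{1/2}$.

*(ii) and (iii).* Fix $\gamma>0$. Put $e=\nabla\tilde E$ and $q=e\cdot Q_Se$. Since $0\preceq Q_S\preceq I$, one has $|Q_Se|^2\le q$. Hence the linear map

$$\Gamma\xi=\frac{Q_S(\xi\wedge e)Q_Se}{q+\gamma}=\frac{q\,Q_S\xi-(\xi\cdot Q_Se)\,Q_Se}{q+\gamma}$$

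has norm at most $2$. By skew-symmetry of $L$,

$$\Gamma(LQ_Se)=\frac{q}{q+\gamma}\,Q_SLQ_Se.$$

This differs from $Q_SLQ_Se$ by at most $|L|\gamma\sqrt q/(q+\gamma)\le\frac12|L|\sqrt\gamma$. Both $LQ_Se$ and $Q_SLQ_Se$ equal $X+o(1)$, so

$$|\Gamma X-X|\le\tfrac12|L|\sqrt\gamma+o(1). \tag{8}$$

Next let $\pi=\nabla S\cdot M\nabla S$ and $\vartheta=\pi/(\pi+\gamma)$. Since $|Y|^2\le|M|\pi$,

$$(1-\vartheta)|Y|\le\tfrac12\sqrt{|M|\gamma}. \tag{9}$$

Set $w=Y$ for (ii) and $w=f$ for (iii). In both cases $w\cdot\nabla S=\pi$ and $Q_Ew=w+o(1)$. The choice $b=w/\sqrt{\pi+\gamma}$ gives

$$\tilde Y=\frac{(Q_Ew\cdot\nabla\tilde S)\,Q_Ew}{\pi+\gamma}=\vartheta w+o(1). \tag{10}$$

For (ii), take $a=X/(q+\gamma)$, so that $\tilde X=\Gamma X$. By (8)–(10),

$$|\tilde X-X|+|\tilde Y-Y|\le\tfrac12\big(|L|+|M|^{1/2}\big)\sqrt\gamma+o(1).$$

For (iii), take $\lambda=(1-\vartheta)\sqrt{\pi+\gamma}/(q+\gamma)$, so that $\tilde X=(1-\vartheta)\Gamma f$. Then $\tilde f-f=(1-\vartheta)(\Gamma f-f)+o(1)$, and therefore

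$$|\tilde f-f|\le|\Gamma X-X|+3(1-\vartheta)|Y|+o(1)\le\tfrac12\big(|L|+3|M|^{1/2}\big)\sqrt\gamma+o(1).$$

In each case, choose $\gamma$ small and then go far enough along the sequence of blocks. ∎

**Proof of Proposition 3.7.** (1) Take $K=\{0\}$, constant operators, and potentials $E=e\cdot x$, $S=s\cdot x$ with $e,s$ linearly independent. The matrix $L$ can be any skew form on $s^\perp$, and $M$ any positive definite form on $e^\perp$. This gives $\binom{n-1}2+\binom n2=(n-1)^2$ dimensions.

Every $X\perp e,s$ occurs, using $L=X\wedge P_S^\perp e/|P_S^\perp e|^2$. Every $Y\perp e$ with $Y\cdot s>0$ occurs, using $M=YY^\top/(Y\cdot s)$. The semialgebraic sets of attainable tuples $(e,s,L,M)$, $(e,s,X,Y)$ and $(e,s,f)$ thus have dimensions at least

$$2n+(n-1)^2,\qquad 2n+(2n-3),\qquad 2n+(n-1).$$

By hypothesis, the relevant set lies in the closure of a semialgebraic image of a subset of $\mathbb R^{2n+m}$. Its dimension is therefore at most $2n+m$.

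(2) For $t\ne0$ one has $\Theta(te,w)e=0$. Letting $t\to0$ gives $\Theta(0,w)=0$, and semidefiniteness then gives $\partial_e\Theta(0,w)=0$.

Let $V$ be the space of symmetric matrix fields with homogeneous quadratic entries and $M(x)x=0$. Counting coefficients and equations gives

$$\dim V\ge\binom{n+1}2^2-n\binom{n+2}3=\frac{n^2(n^2-1)}{12}.$$

Every $M\in V$ close to $|x|^2I-xx^\top$ is positive semidefinite, because for $|x|=1$ it annihilates $x$ and is close to the identity on $x^\perp$. For such $M$, homogeneity and Taylor's theorem give

$$M(x)=\lim_{t\to0}t^{-2}\Theta(tx,w(tx))=\tfrac12\partial_e^2\Theta(0,w(0))[x,x].$$

The image of a smooth map defined on $\mathbb R^m$ thus contains an open subset of $V$, which forces $m\ge\dim V$. ∎

**Proof of Theorem 3.8.** The approximate counterpart of $H$ is nonincreasing along $\tilde x$. As long as $\tilde x$ remains in $K$,

$$H(\tilde x(t))\le H(x(0))+2\varepsilon<\max_\Omega H+1.$$

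Hence $\tilde x$ never leaves the compact set $K$ and is global. The same holds for $x$. Conservation of $\tilde E$ gives the energy bound. The state bound follows from $|\dot{\tilde x}-\dot x|\le\Lambda|\tilde x-x|+\varepsilon$ and Grönwall's inequality.

For the last assertion, call a $C^1$ curve $y:[0,\infty)\to K$ an *$\varepsilon$-orbit* if, for all $t$,

$$|\dot y-f(y)|\le\varepsilon,\qquad|E(y(t))-E(y(0))|\le2\varepsilon.$$

Both $x$ and $\tilde x$ are $\varepsilon$-orbits. By compactness of $\Omega$, it suffices to prove the following: if $y_i$ are $\varepsilon_i$-orbits with $\varepsilon_i\to0$ and $y_i(0)\to x(0)\in\Omega$, then $y_i\to x$ uniformly on $[0,\infty)$.

Let $z=\lim_{t\to\infty}x(t)$ and fix $r>0$. Choose $0<\delta<r$ so that true trajectories starting in

$$\mathcal B=\{y:\ E(y)=E(z),\ |y-z|\le\delta\}$$

stay within distance $r$ of $z$ and converge to $z$. By stability and compactness of $\mathcal B$, there is a time $t_1>0$ at which all of them are within $\delta/2$ of $z$.

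For large $i$, whenever $|y_i(t)-z|\le\delta$, the curve $y_i$ stays within $2r$ of $z$ on $[t,t+t_1]$ and satisfies $|y_i(t+t_1)-z|\le\delta$. Otherwise the Arzelà–Ascoli theorem, applied to the offending segments, would yield a true trajectory segment violating the choice of $\delta$ or $t_1$. That segment starts in $\mathcal B$ because $E(y_i)\to E(z)$ uniformly in time.

Finally, choose $t_0$ with $|x(t)-z|<\delta$ for all $t\ge t_0$. Grönwall's inequality gives $y_i\to x$ uniformly on $[0,t_0]$. Iterating the preceding paragraph gives $|y_i-x|\le3r$ on $[t_0,\infty)$ for large $i$. Since $r$ was arbitrary, the convergence is uniform. ∎
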